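# Gossip-based Nash equilibrium seeking with uncoordinated step sizes: A clock condition and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the contact sequences and diminishing step sizes for which the gossip algorithm of Salehisadaghiani and Pavel (2016) finds a Nash equilibrium (NE). The results are stated in terms of the players' clocks, the running sums of their step sizes. Every clock is assumed to diverge, and the contacts to connect the network in vanishing clock time. If the clocks are asymptotically proportional on bounded windows, the algorithm converges in every game with compact action sets and a continuous, strictly monotone pseudo-gradient. Lipschitz continuity, square summability and a common time scale are not needed. Conversely, if proportionality fails in the mean, the NE of some strongly monotone quadratic game is unstable. For clocks of comparable speed, proportionality in the mean is necessary and sufficient for convergence in all Lipschitz, strongly monotone games.

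*Keywords:* Nash equilibrium seeking; Gossip algorithms; Uncoordinated step sizes; Monotone games

## 1. Introduction

In a game played over a network, a player's cost may depend on all the actions although the player hears only from its neighbors. Salehisadaghiani and Pavel (2016) proposed a gossip algorithm for this setting. Two players meet, average their estimates of the action profile and take projected gradient steps. The main theorem of that paper (Theorem 2) gives almost sure (a.s.) convergence to the NE. It requires compact action sets, a Lipschitz and strictly monotone pseudo-gradient, independent random contacts, and the step size $1/n$ at every player's $n$th update. The last requirement is a form of coordination, since it makes all players advance at asymptotically the same speed.

Our goal is to determine how much of this coordination is needed, with the algorithm left unchanged.

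*Literature review.* The rule $1/n$ and Lipschitz gradients also underlie the gossip results for aggregative games (Koshal, Nedić, & Shanbhag, 2016) and graphical games (Salehisadaghiani & Pavel, 2018). Later work obtained geometric rates in strongly monotone games (Bianchi & Grammatico, 2021; Tatarenko, Shi, & Nedić, 2021) and sublinear rates in merely monotone games (Tatarenko & Nedić, 2025). These methods use synchronous updates and tuned step sizes. Pang and Hu (2020) allow distinct constant step sizes. Chasnov, Ratliff, Mazumdar, and Burden (2019) give local guarantees for non-uniform learning rates under full information. Wang, Yi, Zavlanos, and Johansson (2025) handle asynchronous updates by restricting the game to be quasidominant.

The closest conditions on the updates themselves come from asynchronous stochastic approximation (Borkar, 1998; Yu, Wan, & Sutton, 2024). They concern Lipschitz dynamics with one shared step-size sequence, and they force the accumulated steps of all components to be asymptotically equal. Multiple time scale theory (Borkar, 1997; Leslie & Collins, 2003) assumes instead a fixed ordering of the speeds. Both types of condition are only sufficient. We know of no earlier necessary and sufficient condition on step sizes and update times for monotone games.

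*Contributions.* We introduce a defect that measures how far two players' clocks are from being proportional. Condition (P) asks that the defect tend to zero, and condition (M) that it tend to zero in the mean. For divergent clocks and contacts that connect the network in vanishing clock time, we prove the following.

1. Condition (P) gives convergence for compact action sets and every continuous, strictly monotone pseudo-gradient (Theorem 2). The players may run on any number of time scales, in an order that changes over time. Under random gossip, each may choose its own rule $c_in^{-\beta_i}$ with $c_i>0$ and $0<\beta_i\le1$ (Corollary 2). This contains the main theorem of Salehisadaghiani and Pavel (2016).
2. Whenever (M) fails, some strongly monotone quadratic game has an unstable NE (Theorem 3).
3. For clocks of comparable speed, (M) is equivalent to convergence in every Lipschitz, strongly monotone game (Theorem 4).

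The converse applies to familiar rules. Suppose that under random gossip every player halves its step each time its update count doubles. Then a.s. convergence in all Lipschitz, strongly monotone games holds exactly when all ratios of update probabilities are powers of two (Corollaries 1 and 3).

Sections 2 and 3 describe the games, the algorithm and the clock conditions. Section 4 treats strictly monotone games, and Section 5 proves the converse and the exact criterion. Section 6 applies the results to specific rules, and Section 7 concludes.

### 1.1. Notation

The Euclidean norm is $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and $T_X$ is the projection onto $X$. We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-ones vector and $\mathrm i$ for the imaginary unit. Intervals of iteration indices contain integers only.

## 2. Problem statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ chooses $x_i$ in a nonempty closed interval $\Omega_i\subseteq\mathbb R$. Its cost $J_i$ is defined on $\Omega=\prod_i\Omega_i$ and is convex and differentiable in $x_i$. The pseudo-gradient $F$ has components $F_i=\nabla_{x_i}J_i$. A point $x^*\in\Omega$ is a NE if no player can lower its cost unilaterally. By convexity, this means

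$$F_i(x^*)(y_i-x_i^*)\ge0\qquad\forall y_i\in\Omega_i,\ i\in V. \tag{1}$$

In that case $x_i^*=T_{\Omega_i}[x_i^*-\alpha F_i(x^*)]$ for all $\alpha\ge0$. We consider two classes of games.

**Assumption 1.** $\Omega$ is compact, $F$ is continuous, and $(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.

**Assumption 2.** There are $\rho,\mu>0$ such that $\|F(x)-F(y)\|\le\rho\|x-y\|$ and $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in\Omega$. The set $\Omega$ may be unbounded.

Under either assumption there is exactly one NE (Facchinei & Pang, 2003, Corollary 2.2.5 and Theorem 2.3.3).

## 3. Asynchronous gossip-based algorithm

A *schedule* specifies, for each $k\ge0$, a pair of distinct active players $\{i_k,j_k\}$ and step sizes $\alpha_{k,i}\ge0$, with $\alpha_{k,i}=0$ for inactive players. It does not depend on the game or on the iterates. Schedules are deterministic unless stated otherwise. The algorithm of Salehisadaghiani and Pavel (2016) runs as follows.

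1–***Initialization Step.*** Player $i$ picks a temporary estimate $\tilde x^i(0)\in\Omega$. Its action at any time is $x_i(k)=\tilde x^i_i(k)$.

2–***Gossiping Step.*** Each active player $i$ forms

$$\hat x^i_i(k)=x_i(k),\qquad \hat x^i_j(k)=\tfrac12\big(\tilde x^{i_k}_j(k)+\tilde x^{j_k}_j(k)\big),\quad j\ne i. \tag{2}$$

Inactive players keep $\hat x^i(k)=\tilde x^i(k)$.

3–***Local Step.*** For every $i\in V$,

$$x_i(k+1)=T_{\Omega_i}\big[x_i(k)-\alpha_{k,i}F_i(\hat x^i(k))\big], \tag{3}$$

$$\tilde x^i(k+1)=\hat x^i(k)+\big(x_i(k+1)-x_i(k)\big)e_i. \tag{4}$$

All estimates stay in $\Omega$. Over an interval $I=[k,l)$, the *clock* of player $i$ advances by

$$\tau_i(I)=\tau_i(k,l)=\sum_{m=k}^{l-1}\alpha_{m,i}.$$

We put $\tau=\sum_i\tau_i$ and $\bar\alpha_k=\sum_i\alpha_{k,i}$.

**Assumption 3.** $\tau_i(0,\infty)=\infty$ for every $i$. The time axis can be cut into consecutive finite blocks $I_0,I_1,\dots$ such that the pairs active in each block form a connected graph on $V$, and $\tau(I_b)\to0$.

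In particular $\bar\alpha_k\to0$. The blocks may grow without bound.

**Definition 1.** For $i\ne j$ and $L>0$, the *clock defect* is

$$\kappa_{ij}(k,L)=\max\big|\tau_i(k,m)\tau_j(k,l)-\tau_j(k,m)\tau_i(k,l)\big|, \tag{5}$$

where the maximum is over $k\le m\le l$ with $\tau_i(k,l)+\tau_j(k,l)\le L$. The clocks are *asymptotically proportional* if, for all $i\ne j$ and $L>0$,

$$\lim_{k\to\infty}\kappa_{ij}(k,L)=0. \tag{P}$$

They are *proportional in the mean* if, for all $i\ne j$ and $L>0$,

$$\lim_{n\to\infty}\frac{\sum_{k<n}(\alpha_{k,i}+\alpha_{k,j})\,\kappa_{ij}(k,L)}{\sum_{k<n}(\alpha_{k,i}+\alpha_{k,j})}=0. \tag{M}$$

Under Assumption 3, (P) implies (M). Condition (P) says that the planar curve $(\tau_i(0,k),\tau_j(0,k))$ eventually looks straight on pieces of bounded length. Its direction may drift, and may approach either axis.

If $\tau_i(k,l)+\tau_j(k,l)\le L$, then any two subintervals $I,I'$ of $[k,l)$ satisfy

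$$|\tau_i(I)\tau_j(I')-\tau_j(I)\tau_i(I')|\le4\kappa_{ij}(k,L). \tag{6}$$

Indeed, by bilinearity this determinant is a signed sum of four determinants of the form in (5).

## 4. Convergence for strictly monotone games

We first show that the estimates follow the actions, and then that the actions approach the NE.

### 4.1. Convergence of temporary estimates

Let $\theta=(1-1/(2N^3))^{1/2}$. Put $\theta_{k,l}=\theta^b$, where $b$ is the number of blocks contained in $[k,l)$.

**Lemma 1.** *Let Assumption 3 hold and fix $j$. Let the $j$th components of the estimates be generated by (2) and (4) from an arbitrary real or complex sequence $x_j(k)$. Then $\xi_j(k)=(\tilde x^i_j(k)-x_j(k))_{i\ne j}$ satisfies $|\hat x^i_j(k)-x_j(k)|\le\|\xi_j(k)\|$ for all $i$, and for $k\le l$,*

$$\|\xi_j(l)\|\le\theta_{k,l}\|\xi_j(k)\|+\sqrt N\sum_{m=k}^{l-1}\theta_{m+1,l}\,|x_j(m+1)-x_j(m)|. \tag{7}$$

*Moreover, the following quantities tend to zero:*

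$$\eta_k=\sum_{m<k}\theta_{m+1,k}\bar\alpha_m,\qquad \eta'_k=\sup_{n\ge k}\sum_{m\ge n}\theta_{n,m}\bar\alpha_m.$$

**Proof.** See Appendix A.

Let $\xi(k)$ stack the vectors $\xi_j(k)$. Then $\|\hat x^i(k)-x(k)\|\le\|\xi(k)\|$. By the triangle inequality, (7) also holds with $\xi$ and $\|x(m+1)-x(m)\|$ in place of their $j$th components.

**Theorem 1.** *Under Assumptions 1 and 3, $\tilde x^i(k)-x(k)\to0$ and $\hat x^i(k)-x(k)\to0$ for every $i$, uniformly over the initial estimates.*

**Proof.** Let $C=\max_\Omega\|F\|$. By (3), $|x_i(k+1)-x_i(k)|\le C\alpha_{k,i}$. Hence $\|\xi(k)\|\le\theta_{0,k}\|\xi(0)\|+\sqrt NC\eta_k\to0$. ■

### 4.2. Convergence of players' actions to the NE

**Theorem 2.** *Under Assumptions 1 and 3 and condition (P), $x(k)\to x^*$ uniformly over the initial estimates.*

As in Borkar (1997), the proof treats fast players as being at equilibrium against slow ones. Here the two groups are not given in advance, so we identify them along subsequences and use induction on coalitions.

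**Proof.** For $S\subseteq V$ and $z\in\Omega$, freeze the players outside $S$ at $z$. The game among the players in $S$ satisfies Assumption 1. Let $B_S(z)\in\Omega$ consist of its NE together with the frozen actions. The map $B_S$ has a closed graph by (1), so it is continuous. Note that $B_\emptyset$ is the identity and $B_V\equiv x^*$. We prove the following statement by induction on $|S|$.

*H(S): Let $x^n(\cdot)$ be runs with arbitrary initial estimates, and let $k_n\le l_n$ with $k_n\to\infty$. Suppose that $\tau_i(k_n,l_n)$ tends to $\infty$ for $i\in S$ and to $0$ for $i\notin S$. Then $x^n(l_n)-B_S(x^n(l_n))\to0$.*

The theorem follows from H($V$), because for any $l_n\to\infty$ we can let $k_n\to\infty$ sufficiently slowly. H($\emptyset$) is trivial, so let $S\ne\emptyset$. By compactness it suffices to assume $x^n(l_n)\to z$ and to prove that $z$ equals $y:=B_S(z)$. We may pass to subsequences freely.

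*Step 1: slow and fast players.* Let $m_n$ be the largest $m\le l_n$ with $\min_{i\in S}\tau_i(m,l_n)\ge1$. Along a subsequence, $\tau_i(m_n,l_n)\to\lambda_i\in[1,\infty]$ for each $i\in S$. Since $m_n$ is maximal and the steps vanish, $\lambda_j=1$ for some $j\in S$. Put

$$G=\{i\in S:\lambda_i<\infty\},\qquad R=S\setminus G.$$

Then $j\in G$, so $R$ is a proper subset of $S$. For $T>1$, let $q_n=q_n(T)$ be the largest $q$ with $\tau_j(q,l_n)\ge T$. For large $n$ we have $k_n\le q_n\le m_n$, and $\tau_j(q_n,l_n)\to T$.

*Step 2: the split persists on $[q_n,l_n)$.* Let $i\neq j$. Suppose that intervals $I_n\subseteq[q_n,l_n)$ satisfy $\tau_j(I_n)\to\delta>0$ and $\tau_i(I_n)\to\lambda\delta<\infty$. We claim that

$$\max_{I\subseteq[q_n,l_n)}|\tau_i(I)-\lambda\tau_j(I)|\to0, \tag{8}$$

where $I$ ranges over intervals.

Put $L=(1+\lambda)T+2$. Let $I'_n$ be a maximal interval with $I_n\subseteq I'_n\subseteq[q_n,l_n)$ and $\tau_i(I_n')+\tau_j(I'_n)\le L$. By (P) and (6) with $I'=I_n$, the convergence in (8) holds for subintervals of $I'_n$. In particular, $\tau_i(I_n')+\tau_j(I'_n)\le L-1$ for large $n$. The steps vanish, so maximality forces $I'_n=[q_n,l_n)$. This proves (8).

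Taking $I_n=[m_n,l_n)$ shows that (8) holds with $\lambda=\lambda_i$ for every $i\in G$. For $i\in R$, we have $\tau_i(I_n)\to\infty$ whenever $I_n\subseteq[q_n,l_n)$ and $\tau_j(I_n)\to\delta>0$. Otherwise (8) would bound $\tau_i(m_n,l_n)$ along a subsequence.

*Step 3: the fast players are at equilibrium.* Take any $b_n\in[q_n,l_n]$. For $\delta\in(0,1)$, let $a_n$ be the largest $a$ with $\tau_j(a,b_n)\ge\delta$. Then $a_n\ge q_n(T+1)$ for large $n$. By Step 2 applied with $T+1$, the increment $\tau_i(a_n,b_n)$ tends to $\infty$ for $i\in R$ and to $\lambda_i\delta$ for $i\in G$. It tends to $0$ for $i\notin S$.

Letting $\delta=\delta_n\to0$ slowly enough, we obtain intervals to which H($R$) applies. Since $b_n$ was arbitrary,

$$\max_{q_n\le m\le l_n}\|x^n(m)-B_R(x^n(m))\|\to0. \tag{9}$$

*Step 4: the slow players converge.* Put $\sigma_n(m)=\min\{\tau_j(q_n,m),T\}$ for $q_n\le m\le l_n$. For $i\in G$, (8) gives

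$$|x^n_i(m')-x^n_i(m)|\le C\lambda_i|\sigma_n(m')-\sigma_n(m)|+o(1).$$

The players outside $S$ move by $o(1)$, and those in $R$ are governed by (9). By the Arzelà–Ascoli theorem and the continuity of $B_R$, there are a subsequence and a continuous path $\zeta:[0,T]\to\Omega$ with $\max_m\|x^n(m)-\zeta(\sigma_n(m))\|\to0$. This path satisfies

$$\zeta(T)=z,\qquad\zeta=B_R(\zeta),\qquad\zeta_i\equiv y_i\quad(i\notin S).$$

Nonexpansiveness of the projection, Theorem 1 and uniform continuity of $F$ give, uniformly over runs,

$$(x_i(m+1)-y_i)^2\le(x_i(m)-y_i)^2-2\alpha_{m,i}F_i(x(m))(x_i(m)-y_i)+o(1)\alpha_{m,i}.$$

Let $U(x)=\sum_{i\in G}(x_i-y_i)^2/\lambda_i$. For $i\in G$, (8) shows that the measures with masses $\alpha_{m,i}/\lambda_i$ at the points $\sigma_n(m)$ converge weakly to Lebesgue measure on $[0,T]$. Summing over $m$ and passing to the limit yields, for $0\le s\le T$,

$$U(z)\le U(\zeta(s))-2\int_s^T\sum_{i\in G}F_i(\zeta(t))(\zeta_i(t)-y_i)\,dt. \tag{10}$$

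By (1) for the two subgames, $F_i(\zeta)(\zeta_i-y_i)\le0$ for $i\in R$, and $F(y)^T(\zeta-y)\ge0$. Therefore

$$\sum_{i\in G}F_i(\zeta)(\zeta_i-y_i)\ge F(\zeta)^T(\zeta-y)\ge(F(\zeta)-F(y))^T(\zeta-y)\ge0.$$

Suppose $U(z)>0$. By (10), $\zeta$ stays in the compact set $\{x\in\Omega:U(x)\ge U(z)\}$. On that set $(F(x)-F(y))^T(x-y)\ge c$ for some $c>0$ independent of $T$. Then (10) gives $2cT\le\max_\Omega U$, which is false for large $T$.

Hence $z$ and $y$ agree outside $R$. Since $R\subseteq S$, we conclude that $z=B_R(z)=B_R(y)=y$. ■

## 5. An exact condition for strongly monotone games

### 5.1. Instability when (M) fails

For $\mu>0$ and $\omega\in\mathbb R$, consider the costs

$$J_1=\tfrac\mu2x_1^2+\omega x_1x_2,\qquad J_2=\tfrac\mu2x_2^2-\omega x_1x_2,\qquad J_i=\tfrac\mu2x_i^2\quad(i\ge3). \tag{11}$$

On $\mathbb R^N$ this game satisfies Assumption 2, and on $[-1,1]^N$ it satisfies Assumptions 1 and 2. In both cases $x^*=0$. The two *test runs* are the runs on $\mathbb R^N$ in which all initial estimates equal $e_1$, or all equal $e_2$.

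**Theorem 3.** *Let Assumption 3 hold, and suppose that (M) fails for a pair of players, labeled 1 and 2. For every sufficiently small $\mu>0$ there is a set of $\omega$ of positive Lebesgue measure for which the game (11) has the following properties.*

(i) *On $\mathbb R^N$, at least one test run is unbounded.*

(ii) *On $[-1,1]^N$, runs starting arbitrarily close to the NE reach the boundary, at arbitrarily late times. Thus the NE is unstable, and $x(k)$ does not converge to it uniformly over the initial estimates.*

We work in the time variable $s_k=\tau_1(0,k)+\tau_2(0,k)$. On each nonempty real interval $[s_k,s_{k+1})$, put $h_j(s)=\alpha_{k,j}/(\alpha_{k,1}+\alpha_{k,2})$ for $j=1,2$. Then $h_1+h_2=1$ and $\int_{s_k}^{s_l}h_j=\tau_j(k,l)$. For functions $f$ and $g>0$ on $[0,\infty)$, write

$$\mathcal M[f]=\limsup_{t\to\infty}\frac1t\int_0^tf,\qquad H_g=h_1g+h_2/g.$$

For $0<\mu<1/2$, let $(y_1,y_2)$ be the positive solution of

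$$\dot y_1=h_1(y_2-2\mu y_1),\qquad\dot y_2=h_2(y_1-2\mu y_2),\qquad y_1(0)=y_2(0)=1. \tag{12}$$

The ratio $r=y_2/y_1$ satisfies $\dot r=h_2(1-2\mu r)-h_1r(r-2\mu)$, so it stays in $[2\mu,1/(2\mu)]$. With $q=h_1r-h_2/r$, we have

$$\frac d{ds}\ln r=-q+2\mu(h_1-h_2),\qquad\frac d{ds}\ln(y_1y_2)=H_r-2\mu. \tag{13}$$

In particular, $\ln r$ is bounded and Lipschitz. The next lemma says that if the test runs are bounded, then $r$ nearly minimizes the average of $H_g$.

**Lemma 2.** *Let Assumption 3 hold, with $0<\mu<1/2$ and $\mu\sup_k\bar\alpha_k<1$. Suppose that both test runs are bounded for almost every $\omega\in\mathbb R$. Then $\mathcal M[H_r-H_g]\le2\mu$ whenever $\ln g$ is bounded and Lipschitz.*

**Proof.** See Appendix B.

The lemma is proved by letting $\omega$ be complex. The use of subharmonicity to bound growth rates from below is due to Herman (1983). For $\mu=0$, the continuous-time analogue of gradient play in (11) is a diagonal canonical system. Bessonov and Denisov (2020) relate the oscillation of the coefficients of such a system to its spectral measure, using the solution at $\omega=\mathrm i$ and an expression of the form $H_r$. These ideas guide our argument, which does not use the theorems of either paper.

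**Proof of Theorem 3.** Suppose that (i) is false. Then the hypothesis of Lemma 2 holds for a sequence of values $\mu\to0$. We deduce (M) for the pair $(1,2)$.

*Step 1: a first-order condition.* Fix one such $\mu$. Lemma 2 with $g=1$ gives $\mathcal M[H_r]\le2$. Let $\phi$ be Lipschitz with $|\phi|\le1$, and take $g=re^{-\sqrt\mu\,\phi}$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$H_g\le H_r-\sqrt\mu\,\phi q+\mu H_r.$$

Lemma 2 now gives $\sqrt\mu\,\mathcal M[\phi q]\le4\mu$. By scaling, every bounded Lipschitz $\phi$ satisfies

$$\mathcal M[\phi q]\le4\sqrt\mu\,\|\phi\|_\infty. \tag{14}$$

*Step 2: eliminating $r$.* Put $w=1/(1+r^2)$ and $\gamma=r/(1+r^2)\le1/2$. From $h_1+h_2=1$ and (13),

$$h_1=w+\gamma q,\qquad\dot w=2\gamma^2\big(q-2\mu(h_1-h_2)\big).$$

Let $\Psi$ be bounded, with a bounded Lipschitz derivative. Integration by parts gives

$$\int_0^th_1\Psi'=\int_0^t(\gamma\Psi'-2\gamma^2\Psi)\,q+4\mu\int_0^t\gamma^2\Psi\,(h_1-h_2)+O(1).$$

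By (14), $\mathcal M[h_1\Psi']\le3\sqrt\mu\,(\|\Psi\|_\infty+\|\Psi'\|_\infty)$. The left side does not depend on $\mu$, so

$$\mathcal M[h_1\Psi']\le0. \tag{15}$$

*Step 3: the defect.* For $0\le a\le b\le L$, let

$$D_{a,b}(s)=b\int_s^{s+a}h_1-a\int_s^{s+b}h_1.$$

The determinant in (5) equals $D_{a,b}(s_k)$ with $a=s_m-s_k$ and $b=s_l-s_k$.

Let $\Gamma$ be the continuous function supported in $[0,L]$ with $\Gamma'=b1_{[0,a]}-a1_{[0,b]}$. Define

$$\Psi(t)=\int_0^\infty\Gamma(t-s)\operatorname{sign}D_{a,b}(s)\,ds.$$

This function is bounded. Its derivative is bounded and Lipschitz because $\Gamma'$ is a step function of compact support. By Fubini's theorem, $\int_0^t|D_{a,b}|=\int_0^th_1\Psi'+O(1)$. Hence $\mathcal M[|D_{a,b}|]=0$ by (15).

The function $D_{a,b}(s)$ is $2L$-Lipschitz in each of $a$, $b$ and $s$. Approximating $(a,b)$ by a finite grid therefore gives $\mathcal M[\max_{a,b}|D_{a,b}|]=0$. Finally,

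$$\sum_{k<n}(s_{k+1}-s_k)\kappa_{12}(k,L)\le\int_0^{s_n}\max_{a,b}|D_{a,b}|+2L\sum_{k<n}(s_{k+1}-s_k)^2=o(s_n).$$

This is (M) for the pair $(1,2)$, a contradiction. Thus (i) holds.

For (ii), multiply the initial estimates of an unbounded test run by $\delta\in(0,1)$. By linearity, the run on the cube equals $\delta$ times the test run until the latter product first leaves the cube. At that time the projected run lies on the boundary. This time tends to infinity as $\delta\to0$. ■

### 5.2. Convergence when (M) holds

For the reverse implication we require clocks of comparable speed.

**Assumption 4.** There is $C_0\ge1$ such that $\tau(k,l)\le C_0(1+\tau_i(k,l))$ for all $i$ and all $k\le l$.

**Theorem 4.** *Under Assumptions 3 and 4, the following are equivalent.*

(a) *Condition (M) holds.*

(b) *In every game satisfying Assumption 2, $x(k)\to x^*$ for all initial estimates.*

(c) *In every game satisfying Assumption 2 with compact $\Omega$, $x(k)\to x^*$ uniformly over the initial estimates.*

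*When they hold, for each game satisfying Assumption 2 there are $K,c>0$, depending on the game and the schedule, such that*

$$\|x(k)-x^*\|\le Ke^{-c\,\tau(0,k)}\max_i\|\tilde x^i(0)-x^*\|. \tag{16}$$

**Proof.** By Theorem 3, each of (b) and (c) implies (a). It remains to derive (16) from (M).

*Step 1: windows.* Put $L=\max\{2C_0,\,32C_0^2/\mu\}$. Choose $l_0$ so that $\bar\alpha_k\le1$ for $k\ge l_0$. Let $l_{n+1}$ be the first index with $\tau(l_n,l_{n+1})\ge L$, so that $\tau(l_n,l_{n+1})\le L+1$. By Assumption 4, each of these windows has $\tau_i\ge\tau/(2C_0)\ge1$ for all $i$. Define

$$\delta_n=\max_{i\ne j}\ \min_{l_{n-1}\le k<l_n}\kappa_{ij}(k,3L).$$

The weights in (M) sum to at least one on each window, so $\delta_1+\dots+\delta_n=o(n)$.

Fix a window $[k,l)=[l_n,l_{n+1})$ and put $\lambda_i=\tau_i(k,l)/\tau(k,l)\in[1/(2C_0),1]$. Two consecutive windows have total clock length at most $3L$. Apply (6) to $[k,m)$ and $[k,l)$, sum over $j$, and divide by $\tau_i(k,l)$. This gives

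$$|\tau_i(k,m)/\lambda_i-\tau(k,m)|\le4N\delta_n,\qquad k\le m\le l. \tag{17}$$

Below, $o(1)$ refers to $n\to\infty$. These terms and the constants $K_1,K_2$ do not depend on the run.

*Step 2: path length.* Let $d=x-x^*$ and $\Delta_i(m)=F_i(\hat x^i(m))-F_i(x^*)$. Then $|\Delta_i|\le\rho(\|d\|+\|\xi\|)$.

By (1), the point $T_{\Omega_i}[x_i(m)-\alpha_{m,i}F_i(x^*)]$ lies between $x_i(m)$ and $x_i^*$. It is also within $\alpha_{m,i}|\Delta_i(m)|$ of $x_i(m+1)$. Hence

$$|x_i(m+1)-x_i(m)|\le|d_i(m)|-|d_i(m+1)|+2\alpha_{m,i}|\Delta_i(m)|.$$

Let $P(m)=\sum_{t=k}^{m-1}\|x(t+1)-x(t)\|$. The preceding inequality and (7) give

$$P(m)\le\sqrt N\|d(k)\|+2\rho\sum_{t=k}^{m-1}\bar\alpha_t\big(\|d(k)\|+P(t)+\|\xi(t)\|\big),$$

$$\sum_{t=k}^{m-1}\bar\alpha_t\|\xi(t)\|\le\eta'_k\big(\|\xi(k)\|+\sqrt NP(m)\big).$$

Put $Y=\|d(k)\|+\sqrt{\eta'_k}\,\|\xi(k)\|$. For large $n$ we have $\eta'_k\le1$ and $2\rho\sqrt N\eta'_k\le1/2$. Substituting the second inequality into the first and applying Gronwall's lemma yields

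$$P(l)\le K_1Y,\qquad\max_{k\le m\le l}\|d(m)\|\le K_1Y,\qquad\sum_{t=k}^{l-1}\bar\alpha_t\|\xi(t)\|\le o(1)Y. \tag{18}$$

*Step 3: contraction.* Let $U=\sum_id_i^2/\lambda_i$, so that $\|d\|^2\le U\le2C_0\|d\|^2$. Let $f_i=(F_i(x)-F_i(x^*))d_i$. Nonexpansiveness gives $|d_i(t+1)|\le|d_i(t)-\alpha_{t,i}\Delta_i(t)|$. Squaring, summing and using (18), we obtain for $k\le m\le l$

$$U(l)\le U(m)-2\sum_i\sum_{t=m}^{l-1}\frac{\alpha_{t,i}}{\lambda_i}f_i(t)+o(1)Y^2.$$

Here the quadratic terms are bounded using $\bar\alpha_t\to0$ and $\sum\bar\alpha_t^2\|\xi(t)\|^2\le(\sum\bar\alpha_t\|\xi(t)\|)^2$.

By (18), the maximum of $|f_i|$ plus its total variation on the window is at most $3\rho K_1^2Y^2$. Summation by parts and (17) therefore allow us to replace $\alpha_{t,i}/\lambda_i$ by $\bar\alpha_t$, at a cost of $K_2\delta_nY^2$. Since $\sum_if_i\ge\mu\|d\|^2$,

$$U(l)\le U(m)-\frac\mu{C_0}\sum_{t=m}^{l-1}\bar\alpha_tU(t)+\epsilon_nY^2,\qquad\epsilon_n=K_2\delta_n+o(1).$$

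In particular, $U(t)\ge U(l)-\epsilon_nY^2$ throughout the window. Inserting this bound with $m=k$ gives $U(l)-\epsilon_nY^2\le C_0U(k)/(\mu L)$. By the choice of $L$, and by (7) and (18),

$$\|d(l)\|\le\tfrac14\|d(k)\|+\sqrt{\epsilon_n}\,Y,\qquad\|\xi(l)\|\le\theta_{k,l}\|\xi(k)\|+\sqrt NK_1Y.$$

Assumption 3 gives $\theta_{k,l}=o(1)$. Put $E=\|d\|+\|\xi\|/(8\sqrt NK_1)$. For large $n$ we have $Y\le E(k)$, and therefore

$$E(l_{n+1})\le\big(\tfrac38+\sqrt{K_2\delta_n}+o(1)\big)E(l_n)\le\tfrac12e^{2\sqrt{K_2\delta_n}}E(l_n).$$

The averages of $\sqrt{\delta_n}$ tend to zero, so $E(l_n)$ decays geometrically. Inside the windows we use (18). The finitely many initial iterations are Lipschitz maps that fix the state in which all estimates equal $x^*$. Since $\tau(l_0,l_n)\le n(L+1)$, (16) follows. ■

**Corollary 1.** *Let a random schedule satisfy Assumptions 3 and 4 a.s. Then (M) holds a.s. if and only if, for every game satisfying Assumption 2 and all initial estimates, $x(k)\to x^*$ a.s.*

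**Proof.** If (M) holds a.s., apply Theorem 4 to each sample path. Otherwise (M) fails with positive probability for some fixed pair. By Theorem 3 there is a rational $\mu$ such that, with positive probability, a test run is unbounded for a set of $\omega$ of positive measure. By Fubini's theorem, for some fixed $\omega$ one of the test runs is unbounded with positive probability. ■

## 6. Step sizes based on update counters

Let $\nu_k(i)$ be the number of times player $i$ has been active up to and including time $k$. In this section an active player uses $\alpha_{k,i}=a_i(\nu_k(i))$.

By *random gossip* we mean that the active pairs are independent and identically distributed, and that those of positive probability form a connected graph on $V$. We write $p_i>0$ for the limit of $\nu_k(i)/k$.

A positive measurable function $a$ is *regularly varying with index* $-\beta$ if $a(ct)/a(t)\to c^{-\beta}$ as $t\to\infty$, for every $c>0$. This convergence is locally uniform in $c$, and a function of negative index tends to zero (Bingham, Goldie, & Teugels, 1987, Section 1.5).

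**Corollary 2.** *Under random gossip, let each player choose any regularly varying rule with $\liminf_nna_i(n)>0$ and $a_i(n)\ln n\to0$. Then, a.s., $x(k)\to x^*$ in every game satisfying Assumption 1, uniformly over the initial estimates.*

**Proof.** The index $-\beta_i$ of $a_i$ lies in $[-1,0]$. Fix $\delta>0$. By Hoeffding's inequality, the number of activations of a given pair or player in $[k,l)$ deviates from its mean by more than

$$\delta(l-k)+\delta^{-1}\ln k \tag{19}$$

with probability at most $2e^{-2\delta^2(l-k)}k^{-4}$. By the Borel–Cantelli lemma, a.s., for every rational $\delta>0$ the deviations are bounded by (19) for all large $k$ and all $l\ge k$.

Late intervals of length a suitable multiple of $\ln k$ therefore contain every edge. Also $\alpha_{k,i}=o(1/\ln k)$ and $\sum_na_i(n)=\infty$. Thus Assumption 3 holds.

To check (P), consider $k\le m\le l$ with $\tau_i(k,l)+\tau_j(k,l)\le L$. The lower bound on $na_i(n)$ keeps $l/k$ bounded. So for $t\in[k,l)$, uniformly as $k\to\infty$,

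$$a_i(\nu_t(i))=(1+o(1))\,a_i(k)\,(p_it/k)^{-\beta_i}.$$

Sum by parts using (19), with $\delta$ arbitrarily small. Since $a_i(k)\ln k\to0$ and $\tau_i(k,m)\le L$, we obtain

$$\tau_i(k,m)=p_i^{1-\beta_i}a_i(k)\sum_{t=k}^{m-1}(t/k)^{-\beta_i}+o(1),$$

uniformly in $m$, and likewise for $j$.

If $\beta_i=\beta_j$, the main terms cancel in (5). If $\beta_i<\beta_j$, then $a_j(k)/a_i(k)\to0$, so $\tau_j(k,l)=o(1)$. The remaining case is symmetric. Thus (P) holds and Theorem 2 applies. ■

Taking $a_i(n)=1/n$ recovers Theorem 2 of Salehisadaghiani and Pavel (2016), with Lipschitz continuity weakened to continuity. The next result removes the randomness for that rule. It also shows that a common nonincreasing rule between $1/n$ and $2/n$ can fail.

**Corollary 3.** *Suppose that every pair is active with a limiting frequency, and that the pairs of positive frequency form a connected graph on $V$.*

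(i) *If $a_i(n)=c_i/n$ with $c_i>0$, then Assumptions 3 and 4 and condition (P) hold.*

(ii) *If $a_i(n)=2^{-\lfloor\log_2n\rfloor}$ for all $i$, then Assumptions 3 and 4 hold. If every ratio $p_i/p_j$ is an integer power of two, then (P) holds. Otherwise (M) fails.*

**Proof.** For every $\delta>0$ and all large $k$, each pair of positive frequency is active in $[k,(1+\delta)k)$. So the blocks can be chosen with length $o(k)$, while the steps are $O(1/k)$. For both rules, $\tau_i(k,l)$ equals a positive constant times $\ln((l+1)/(k+1))$, up to a bounded error. Assumptions 3 and 4 follow.

In (i), $\tau_i(k,l)=c_i\ln(l/k)+o(1)$ uniformly in $l\ge k$, which gives (P).

In (ii), put $A(t)=\int_1^t2^{-\lfloor\log_2s\rfloor}ds$. Then $A(2t)=A(t)+1$, and uniformly in $l\ge k$,

$$\tau_i(k,l)=A(p_il)-A(p_ik)+o(1).$$

The function $\psi(t)=A(p_it)-A(p_jt)$ satisfies $\psi(2t)=\psi(t)$. If $p_i/p_j$ is a power of two, then $\psi$ is constant. Hence $\tau_i(k,l)=\tau_j(k,l)+o(1)$ and $\kappa_{ij}(k,L)\to0$.

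Otherwise the two terms of $\psi$ have corners at different points, so $\psi$ is not constant. For $l=2k$, both clocks advance by $1+o(1)$, and the determinant in (5) equals $\psi(m)-\psi(k)+o(1)$. Therefore

$$\liminf_{k\to\infty}\kappa_{ij}(k,3)\ge\tfrac12(\max\psi-\min\psi)>0,$$

and (M) fails. ■

For example, consider a star with three leaves on which a uniformly chosen player contacts a uniformly chosen neighbor. The center has $p_i=1$ and each leaf has $p_i=1/3$. With the rule $1/n$, the algorithm converges a.s. in every game satisfying Assumption 1 or 2. With the halving rule in (ii), some game of the form (11) on $\mathbb R^4$ has unbounded iterates with positive probability. Both rules have a divergent sum and a convergent sum of squares.

## 7. Conclusions

Under Assumption 3, asymptotically proportional clocks make the gossip algorithm converge in all continuous, strictly monotone games on compact action sets. Proportionality in the mean is necessary for stability even in strongly monotone quadratic games. For comparable clocks it is the exact condition for convergence in Lipschitz, strongly monotone games.

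Three questions remain open. The exact condition for uniform convergence under Assumption 1 lies between (P) and (M), and we have not determined it. We have no exact criterion without Assumption 4. On compact action sets, Theorem 3 proves instability and the failure of uniform convergence, but it does not exhibit a single run that fails to converge.

## Appendix A

**Proof of Lemma 1.** By (2) and (4),

$$\xi_j(k+1)=W_k\xi_j(k)-(x_j(k+1)-x_j(k))\mathbf 1.$$

If $j$ is inactive, $W_k$ averages the two active coordinates. If $j$ is active, $W_k$ halves the coordinate of its partner. In both cases $\|W_k\|\le1$, and the entries of $W_k\xi_j(k)$ are the numbers $\hat x^i_j(k)-x_j(k)$, $i\neq j$.

To prove (7), it suffices to show that the product of the $W_k$ over a block has norm at most $\theta$. The matrices are real, so we may work with real vectors. We adapt the cut argument of Nedić, Olshevsky, Ozdaglar, and Tsitsiklis (2009).

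Take $v\ne0$ and append the entry $v_j=0$. After a change of sign, the largest entry is at least $\|v\|/\sqrt N$. Hence there are consecutive values $0\le a<a'$ among the entries with $a'-a\ge\|v\|/N^{3/2}$. Split the players into those with entries at least $a'$ and those with entries at most $a$. Player $j$ is in the second group.

Contacts within a group preserve these bounds. By connectivity, some contact in the block joins the two groups. The first such contact lowers the squared norm by at least $(a'-a)^2/2\ge\|v\|^2/(2N^3)$, whether it averages or halves. No contact raises the norm, so (7) follows.

If $m\in I_b$ and $l\in I_{b'}$ with $m<l$, then $\theta_{m,l}\le\theta_{m+1,l}\le\theta^{b'-b-1}$. For $k\in I_{b'}$ this gives

$$\eta_k\le\theta^{-1}\sum_{b\le b'}\theta^{b'-b}\tau(I_b),\qquad\eta'_k\le\frac{\sup_{b\ge b'}\tau(I_b)}{\theta(1-\theta)}.$$

Both bounds tend to zero because $\tau(I_b)\to0$. ■

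## Appendix B

We need a version of the classical Phragmén–Lindelöf principle for sequences. Background on subharmonic functions and harmonic measure can be found in Ransford (1995).

**Lemma 3.** *Let $u_n$ be continuous subharmonic functions on $\mathbb C$, uniformly bounded above on compact sets, and let $u=\limsup_nu_n$. Suppose that $u\le0$ almost everywhere on $\mathbb R$, and that $u(z)\le\sigma|z|+\Lambda$ on $\mathbb C$, where $\sigma,\Lambda\ge0$. Then $u(\mathrm i)\le\sigma$.*

**Proof.** Let $D$ be a half-disc or a quarter-disc. Inside $D$, each $u_n$ is at most the integral of its boundary values against harmonic measure. That measure is absolutely continuous with respect to arc length. The reverse Fatou lemma gives a comparison principle: if $h$ is harmonic in $D$ and continuous on $\bar D$, and $u\le h$ almost everywhere on $\partial D$, then $u\le h$ in $D$.

Apply this on large quarter-discs in the first quadrant, centered at $0$, with $\delta>0$ and

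$$h(z)=\sigma\operatorname{Im}z+\Lambda+\delta\operatorname{Re}\big[(ze^{-\mathrm i\pi/4})^{3/2}\big].$$

The last term is at least $\delta\cos(3\pi/8)|z|^{3/2}$. The boundary inequality therefore holds on both axes and on all large arcs. Letting $\delta\to0$ gives $u\le\sigma\operatorname{Im}z+\Lambda$ in the open quadrant. The second quadrant is symmetric, and on the positive imaginary axis this bound holds by hypothesis.

Now apply the comparison principle on large upper half-discs with $h(z)=\sigma\operatorname{Im}z+\delta\operatorname{Re}[(-\mathrm iz)^{1/2}]$. The last term is at least $\delta\sqrt{|z|/2}$, which exceeds $\Lambda$ on large arcs. Hence $u(\mathrm i)\le\sigma+\delta$ for every $\delta>0$. ■

**Proof of Lemma 2.** The functions $H_r$ and $H_g$ are bounded, and $s_{k+1}-s_k\to0$. So we can choose $k_n\to\infty$, with $t_n=s_{k_n}>0$, such that their averages over $[0,t_n]$ converge to limits $\sigma_r$ and $\sigma_g$ with $\sigma_r-\sigma_g=\mathcal M[H_r-H_g]$.

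For $z\in\mathbb C$, consider the recursion

$$\begin{aligned}x_1(k+1)&=x_1(k)-\alpha_{k,1}\big(\mu x_1(k)+z\hat x^1_2(k)\big),\\ x_2(k+1)&=x_2(k)-\alpha_{k,2}\big(\mu x_2(k)-z\hat x^2_1(k)\big).\end{aligned} \tag{20}$$

The estimates follow (2) and (4), and all initial estimates of $(x_1,x_2)$ equal $(1,\mathrm i)$. Each estimate of $x_j$ is then a convex combination of $x_j(0),\dots,x_j(k)$, with weights depending only on the contacts. The iterates are polynomials in $z$, so

$$u_n(z)=t_n^{-1}\ln\big(1+|x_1(k_n)|^2+|x_2(k_n)|^2\big)$$

is continuous and subharmonic. Put $u=\limsup_nu_n$. For real $z=\omega$, the real and imaginary parts of (20) are the first two coordinates of the test runs. Hence $u=0$ almost everywhere on $\mathbb R$.

*Upper bound.* Let $X_k=\max\{|x_j(m)|:m\le k,\ j=1,2\}$. By (20),

$$|x_j(k+1)-x_j(k)|\le(\mu+|z|)\alpha_{k,j}X_k.$$

Thus $X_k\le e^{(\mu+|z|)s_k}$, and the $u_n$ are uniformly bounded on compact sets. For fixed $z$, Lemma 1 also gives

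$$|\hat x^i_j(k)-x_j(k)|\le\sqrt N(\mu+|z|)\eta_kX_k=o(1)X_k.$$

Interpolate $x_1$ and $x_2$ linearly in $s$. On $(s_k,s_{k+1})$ they satisfy

$$\dot x_1=-h_1(\mu x_1+zx_2)+o(1)X_k,\qquad\dot x_2=-h_2(\mu x_2-zx_1)+o(1)X_k.$$

Let $Q=g|x_1|^2+|x_2|^2/g$ and $\bar Q(s)=\max_{[0,s]}Q$. Let $\Lambda$ be a Lipschitz constant of $\ln g$. We have $2|x_1||x_2|\le Q$, and $X_k^2=O(\bar Q(s))$ for $s\ge s_k$. Therefore, almost everywhere,

$$\dot Q\le\big(\Lambda+|z|H_g+o(1)\big)\bar Q.$$

Gronwall's lemma gives $\ln\bar Q(t)\le\Lambda t+|z|\int_0^tH_g+o(t)$. Hence $u(z)\le\Lambda+\sigma_g|z|$, and Lemma 3 yields

$$u(\mathrm i)\le\sigma_g. \tag{21}$$

*Lower bound.* At $z=\mathrm i$, put $v_1=x_1$ and $v_2=-\mathrm ix_2$. Then (20) becomes

$$v_1(k+1)=(1-\mu\alpha_{k,1})v_1(k)+\alpha_{k,1}\hat v^1_2(k), \tag{22}$$

together with the same equation with 1 and 2 exchanged. All initial values equal 1, so $v_1$ and $v_2$ stay positive.

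We compare them with the solution of (12). The bounds on $r$ give $0\le\dot y_j\le y_j/(2\mu)$. Let $\hat y^i_j(k)$ be the estimates generated from the sequence $y_j(s_k)$, with all initial estimates equal to 1. By Lemma 1,

$$\hat y^1_2(k)=(1+o(1))\,y_2(s_k).$$

Also $y_2(s_{k+1})=(1+o(1))y_2(s_k)$ and $y_2\le y_1/(2\mu)$. Hence there is $k_*$ such that $y_2(s_{k+1})\le\hat y^1_2(k)+\mu y_1(s_k)$ for $k\ge k_*$. For these $k$,

$$\begin{aligned}y_1(s_{k+1})&\le y_1(s_k)+\alpha_{k,1}\big(y_2(s_{k+1})-2\mu y_1(s_k)\big)\\&\le(1-\mu\alpha_{k,1})y_1(s_k)+\alpha_{k,1}\hat y^1_2(k).\end{aligned}$$

After enlarging $k_*$, the same holds with 1 and 2 exchanged.

Choose $c>0$ with $v_j(k)\ge c\,y_j(s_k)$ for $j=1,2$ and $k\le k_*$. The estimates $\hat v$ and $\hat y$ use the same convex weights, so induction with (22) extends this inequality to all $k$. Since $|x_1|^2+|x_2|^2\ge v_1v_2$, (13) gives

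$$u(\mathrm i)\ge\lim_{n\to\infty}t_n^{-1}\ln\big(y_1(t_n)y_2(t_n)\big)=\sigma_r-2\mu.$$

Together with (21), this proves $\sigma_r-\sigma_g\le2\mu$. ■
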